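\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corr}{Corollary}
\DeclareMathOperator{\tr}{tr}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\Y{\mathcal{Y}}
\def\cA{\mathcal{A}}
\def\cC{\mathcal{C}}
\def\cS{\mathcal{S}}
\begin{document}

\title{Learning to Rank Using Interval Labels When the Order of the Labels Is Unknown}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Online ranking algorithms are told the order of their $K$ labels. This paper shows that, under a margin, they need not be told. We give a deterministic polynomial-time algorithm that sees each interval label only as an unordered set. If the data are separable in some hidden order, and $B$ is the ratio of their radius to their margin, it makes $O(B^2\log B)$ mistakes. Apart from the logarithm, this is optimal even for two labels in a known order. Standard efficient methods give $KB^2$, which can be of order $B^3$, and no fixed kernel improves their bound. The main tool is a learner for many binary tasks that share a direction but have their own signs, thresholds and margins. We prove mistake bounds in both the general and the ideal case. A lower bound against low-degree polynomials suggests that knowing the order does help when complexity is measured by dimension instead of margin.
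\end{abstract}

\begin{IEEEkeywords}
Ranking, online learning, interval labels, hidden order, multitask learning, mistake bounds.
\end{IEEEkeywords}

\section{Introduction}
A ranking classifier projects an instance onto a line and cuts the line into $K$ pieces, one for each label. PRank \cite{prank} learns such a classifier online. Annotators often supply a range of labels instead of a single one \cite{antoniuk}. For such interval labels, Manwani \cite{pril} gave a Perceptron algorithm, and Manwani and Chandra \cite{mc} derived exact passive-aggressive (PA) updates in the sense of \cite{pa}. Later work treats other architectures and weaker feedback \cite{cusum,dford}.

The reason to prefer these methods to a multiclass Perceptron \cite{mcp}, one of the baselines in \cite{mc}, is that one direction serves all labels. Two assumptions are combined here: that the labels have an order, and that the learner knows it. The first can hold without the second. Cell types may lie along a path of development, and pottery styles along a time line, without anyone knowing their sequence. An unsure annotator then returns a set of similar classes, which is an interval of the hidden order. Anderson's stereotype model \cite{anderson} is a classical statistical treatment of unknown orders. We ask how many mistakes knowledge of the order saves.

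Let $B$ be the ratio of the radius of the data to their margin. There is room for at most $B+1$ labels. With unlimited computation, weighted majority \cite{lw} over the $K!$ orders loses only a constant factor and $O(K\log K)$ mistakes. The difficulty is computational, since the hypotheses form a union of $K!$ convex sets. For exact labels, one Perceptron per pair of labels gives $O(KB^2)$ mistakes. Trace-norm multitask methods \cite{ccg,kst} share information among pairs, but their worst-case bounds scale with the squared trace norm, which is $(K-1)B^2$ for the adjacent pairs alone. We know of no published polynomial-time bound below $KB^2$ for a hidden order. The bounds of \cite{prank,mc} also contain a factor of order $K$, although they use the order.

This paper makes the following contributions.
\begin{itemize}
\item[a] We give a polynomial-time algorithm, HORank, that makes $O(B^2\log B)$ mistakes with a hidden order and arbitrary interval labels. On non-separable data it pays in addition a constant times the squared hinge loss (Theorem~\ref{thm:main}).
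\item[b] We prove a multitask mistake bound in which the quadratic cost of the margin is paid only once. Each task pays a linear cost, and each threshold a logarithmic one (Theorem~\ref{thm:jcw}).
\item[c] We show that $\Omega(B^2)$ mistakes are necessary, and that the Perceptron and PA bounds are $\Omega(KB^2)$ for every fixed feature map (Theorem~\ref{thm:lower}).
\item[d] We give evidence that the analogous result for dimension-based bounds is false (Theorem~\ref{thm:lowdeg}).
\end{itemize}
The algorithm uses several known ideas: overlap components \cite{fg}, which underlie PQ-trees \cite{bl}; a trace-constrained matrix shared by tasks \cite{aep}; matrix entropy regularization \cite{trw}; and confidence-weighted constraints \cite{cw}. The progress proof adapts the volume argument of the method of inscribed ellipsoids \cite{tke}. The main new step is to show that this argument survives when the shared matrix moves.

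Section~II sets up the problem and Section~III describes the algorithm. Section~IV proves its correctness, and Section~V its mistake bounds. Section~VI contains the lower bounds, and Section~VII concludes.

\section{Learning to Rank With a Hidden Order}
Let $\Y$ be a set of $K\ge2$ labels. After rescaling, all instances satisfy $\|x\|\le1$. A ranking classifier consists of a bijection $\pi:\Y\to[K]$, a vector $w$, and thresholds
\[
-\infty=\theta_0<\theta_1\le\dots\le\theta_{K-1}<\theta_K=\infty .
\]
It predicts the label of rank $\min\{i:w\cdot x<\theta_i\}$. We compete with classifiers satisfying $\|w\|\le B$, where $B\ge1$ is given.

At trial $t$ the learner sees $x^t$, predicts $\hat y^t\in\Y$, and receives a nonempty set $I^t\subseteq\Y$. It makes a \emph{mistake} if $\hat y^t\notin I^t$. The sequence may be chosen by an adaptive adversary. An order $\pi$ is \emph{admissible} if every $\pi(I^t)$ is an interval $\{y_l^t,\dots,y_r^t\}$. We assume that an admissible order exists, but none is given to the learner. With exact labels, every order is admissible.

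The loss of a classifier with an admissible order is
\[
l^t=\max\big\{0,\;1-w\cdot x^t+\theta_{y_l^t-1},\;1+w\cdot x^t-\theta_{y_r^t}\big\}.
\]
This is the largest of the hinge terms used in \cite{mc}, so $(l^t)^2$ is at most the sum of squares in their bounds. The \emph{ideal case} is $l^t=0$ for all $t$. If the classifier assigns every label, with unit margin, to some point of the unit ball, then $2(K-1)\le2B$, that is, $K\le B+1$.

\section{An Algorithm for Ranking With a Hidden Order}
We reduce ranking to binary tasks and learn all of them through one convex program. Throughout, ``interval'' refers to an arbitrary fixed admissible order.

\subsection{The Label Tree}
Two sets \emph{overlap} if they intersect and neither contains the other. The algorithm keeps a family $\cS$ of intervals, which initially consists of $\Y$ and the singletons. A \emph{block} is a connected component of $\cS$ under overlap. Let $U(\cC)$ be the union of the sets of block $\cC$. Two labels of $U(\cC)$ are in the same \emph{atom} of $\cC$ if they belong to the same sets of $\cC$. A block $\cA\ne\cC$ is \emph{below} $\cC$ if $U(\cA)$ lies within one atom of $\cC$. The next lemma goes back to \cite{fg}.

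\begin{lemma}\label{lem:blocks}
(i) The union and the atoms of a block are intervals. The order of the atoms is determined by the block up to reversal, and can be computed in polynomial time.
(ii) If the unions of two distinct blocks intersect, exactly one block is below the other.
\end{lemma}
\begin{proof}
(i) A connected union of intervals is an interval. Suppose that labels $a,b$ share an atom and that a label between them lies in another atom. Then some set of the block lies strictly between $a$ and $b$. Every set of the block contains both or neither of $a,b$. Hence the sets strictly between them overlap none of the others, which contradicts connectivity.

If $J$ overlaps both $J'$ and $J''$, these stick out of $J$ on the same side exactly when $J\cap J'$ and $J\cap J''$ are nested. So one choice of direction fixes the side for every overlapping pair. If $J'$ sticks out to the right of $J$, it begins $|J\setminus J'|$ ranks after $J$ begins. This locates all sets of the block, and hence its atoms, up to translation and reflection.

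(ii) Let $J\in\cS\setminus\cC$ meet $U(\cC)$. If $J$ contains a set of $\cC$, it contains every set overlapping that one, and so contains $U(\cC)$. Otherwise every set of $\cC$ contains $J$ or misses it, so $J$ lies in an atom.

Now take intersecting sets $J\in\cA$ and $J'\in\cC$, say with $J\subsetneq J'$. Then $U(\cA)\subseteq J'$, so no set of $\cA$ contains $U(\cC)$. Each therefore lies in an atom of $\cC$, and by connectivity in the same atom. If each block were below the other, both would consist of the same single set.
\end{proof}

Thus the blocks form a tree whose root is $\{\Y\}$ and whose leaves are the singletons. Each atom of a non-leaf block is partitioned by the unions of the children inside it. Children inside the same atom are \emph{siblings}. Inserting a set into $\cS$ merges it with the blocks it overlaps into one new block. All other blocks are unchanged.

\subsection{Binary Tasks and Prediction}
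Task $j$ has $c_j\ge1$ thresholds. A \emph{query} to it is a pair $(x,i)$ with $i\in[c_j]$, and the answer is a sign. Each query has a negative and a positive \emph{side}, which are disjoint intervals. We create two kinds of tasks, as soon as the relevant blocks appear.
\begin{itemize}
\item A block with $c+1\ge2$ atoms has a \emph{block task} with $c$ thresholds. List its atoms in order as $Z_1,\dots,Z_{c+1}$, fixing the direction once. The negative side of query $i$ is $Z_1\cup\dots\cup Z_i$, and the remaining atoms form the positive side.
\item Two siblings have a \emph{pair task} with one threshold. Its sides are their unions.
\end{itemize}
To predict, we walk down from the root. At each block we choose $Z_i$, where $i$ is the first query with a negative answer, or the last atom if there is none. Inside that atom we move to the child that wins all its pair queries, or to any child if there is no such winner. The leaf reached is $\hat y^t$.

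\subsection{Joint Confidence-Weighted Learning (JCW)}
JCW answers queries with $x\in\R^D$ and $\|x\|\le1$. It may then receive a \emph{correction}, which names one wrongly answered query and its correct sign $\sigma$.

The corrections of a task are stored in successive \emph{runs}. The first run of task $j$ has scale
\[
n_j=c_j\lceil\ln(4B^2)\rceil .
\]
A run of scale $n$ holds $320n$ corrections. When it is full, an empty run of scale $2n$ is opened.

A run of task $j$ works in $\R^p=\R^D\oplus\R^{c_j}\oplus\R^{320n}$. Its $k$-th correction is stored as
\[
z_k=\sigma_k\,(x,-e_i,e_k),\qquad\|z_k\|^2\le3 .
\]
The last coordinates act as slack variables. The run has a vector $\mu\in\R^p$ and a matrix $\Sigma\succ0$, subject to
\begin{equation}\label{eq:con}
\mu\cdot z_k\ge\sqrt{z_k^\top\Sigma z_k}\quad\text{for all stored }z_k .
\end{equation}
All runs share a $D\times D$ matrix $W\succeq0$ with $\tr W=1$. For a run of scale $n$, put $\tau=\min(n,B^2/n)$ and
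\begin{align*}
A(W)&=(I+\tau W)\oplus4B^2I\oplus I,\\
G&=\mu^\top A^{-1}\mu+\tr(A^{-1}\Sigma)-\ln\det\Sigma-p+2n .
\end{align*}
Subject to \eqref{eq:con}, JCW minimizes
\begin{equation}\label{eq:prog}
10^6B^2\big(\tr(W\ln W)+\ln D\big)+\sum_{\text{runs}}G .
\end{equation}
The sum includes full runs and runs of tasks that are no longer queried. Let $\Phi$ be the infimum. A feasible point of value at most $\Phi+1/60$ is called a \emph{solution}. JCW computes a solution whenever the program changes. It answers $(x,i)$ by the sign of $\mu\cdot(x,-e_i,e_k)$, using the current run of the task and its next free slot $k$. Ties are broken arbitrarily.

\subsection{The Complete Algorithm}
Let $H=B+K$ and $D=\lceil C_0H^2\ln H\rceil$, where $C_0$ is a sufficiently large absolute constant. The algorithm restarts after every $D$ mistakes. We call the periods between restarts \emph{epochs}.

Within an epoch it maintains, by Gram--Schmidt, an orthonormal basis for the instances on which it erred. A new instance is represented in $\R^D$ by its coordinates in this basis, followed by the length of its residual and then by zeros. This preserves inner products among the instances on which mistakes occur. Only those instances enter the analysis, so we may take $w\in\R^D$. The representation can also be computed with a kernel.

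\begin{algorithm}[t]
\caption{HORank (one epoch)}
\begin{algorithmic}[0]
\State \textbf{Initialize} $\cS$, the tasks and JCW
\While{fewer than $D$ mistakes have been made}
\State Receive $x^t$ and represent it in $\R^D$
\State Predict $\hat y^t$ by walking down the label tree
\State Observe $I^t$
\If{$\hat y^t\notin I^t$}
\State Extend the basis to span $x^t$
\If{$I^t$ is a union of atoms of one block}
\State Send JCW the correction given by Lemma~\ref{lem:corr}
\Else
\State Insert $I^t$ into $\cS$ and create the new tasks
\EndIf
\State Compute a solution of \eqref{eq:prog}
\EndIf
\EndWhile
\end{algorithmic}
\end{algorithm}

\section{Correctness of the Algorithm}
We first show that the required correction exists and that the tree changes few times.

\begin{lemma}\label{lem:corr}
Suppose that $\hat y^t\notin I^t$ and that $I^t$ is a union of atoms of a block $\cC_0$. Then, for some query made at trial $t$, the set $I^t$ lies entirely in the side that JCW did not choose.
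\end{lemma}
\begin{proof}
Let $\cC$ be the last block of the walk that equals $\cC_0$ or is an ancestor of it. It is not a leaf, since otherwise $I^t=\{\hat y^t\}$. Let $Z_i\ni\hat y^t$ be the atom chosen at $\cC$.If $I^t$ misses $Z_i$, it lies wholly in later atoms or wholly in earlier ones. In the first case take query $i$, whose answer was negative. In the second take query $i-1$, whose answer was positive.

If $I^t$ meets $Z_i$, then $\cC\ne\cC_0$, because otherwise $Z_i\subseteq I^t$. So $\cC_0$ equals or is below a child $\cA$ of $\cC$, with $I^t\subseteq U(\cA)\subseteq Z_i$. The walk did not enter $\cA$, so $\cA$ lost a pair query. Take that query.
\end{proof}

\begin{lemma}\label{lem:count}
(i) An epoch has fewer than $3K$ insertions, and at most $4K$ blocks appear in it.
(ii) Order these blocks by time of creation, breaking initial ties arbitrarily. For each block $\cC$, the older blocks that are ever its siblings have pairwise disjoint unions.
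\end{lemma}
\begin{proof}
(i) Classify insertions by the number of blocks that the new set overlaps.

Sets that overlap no block when inserted are distinct and pairwise non-overlapping. A non-overlapping family has at most $K-1$ sets of size at least two. Counting $\Y$, there are at most $K-2$ such insertions.

Insertions that overlap two or more blocks reduce the number of non-initial blocks. Only insertions of the previous kind increase it. So these also number at most $K-2$.

Finally, say that a block \emph{separates} two adjacent labels if they lie in different atoms of it. A separated pair stays separated after merges. By Lemma~\ref{lem:blocks}(ii), two coexisting blocks never separate the same pair. An insertion that overlaps exactly one block splits an atom of it or enlarges its union, and leaves the other blocks intact. It therefore separates a new pair, which can happen at most $K-1$ times. There are $K+1$ initial blocks, and each insertion creates one more.

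(ii) We first claim that if $J\in\cS\setminus\cA$ contains $U(\cA)$, then $J$ contains all siblings of $\cA$. The block of $J$ is not below $\cA$, as that would force $\cA=\{J\}$. So $\cA$ is below it, inside an atom contained in $J$. The siblings of $\cA$ lie in the same atom, which proves the claim.

All older siblings of $\cC$ existed when $\cC$ was created. Suppose that two of them intersect, with $\cA$ below $\cA'$ at that time. Then $U(\cA)\subseteq J$ for some $J\in\cA'$. Since $J$ stays in $\cS$, all siblings of $\cA$ lie in $J$ from then on. But $U(\cC)$ is disjoint from $U(\cA')\supseteq J$, a contradiction.
\end{proof}

We now turn to the convex program.

\begin{lemma}\label{lem:cap}
For a run of scale $n$ holding $m$ corrections, $G\ge\mu^\top A^{-1}\mu\ge0$. For every $W$, some feasible $(\mu,\Sigma)$ has $G\le2n+3m$. Consequently $G\le1000n$ at every solution.
\end{lemma}
\begin{proof}
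We have $\tr(A^{-1}\Sigma)-\ln\det\Sigma-p\ge-\ln\det A$, and
\[
\ln\det A\le\tau+c_j\ln(4B^2)\le2n .
\]
For the second claim take $\Sigma=I$ and $\mu=\sqrt3\,(0,0,\sum_k\sigma_ke_k)$, and use $A\succeq I$. Substituting this pair into a solution lowers its value by at most $1/60$. Since $m\le320n$, the last claim follows.
\end{proof}

The function $(A,y)\mapsto y^\top A^{-1}y$ is jointly convex, so \eqref{eq:prog} is a convex program in $W$, the vectors $\mu$ and the matrices $\Sigma^{1/2}$. By Lemma~\ref{lem:count}, its size is polynomial in $H$. The bound $G\le1000n$ gives polynomial bounds on $\|\mu\|$ and $\|\Sigma\|$, and gives $\Sigma\succeq e^{-\mathrm{poly}(H)}I$. Taking $W=I/D$ and replacing $\sqrt3$ by $2$ above gives a strictly feasible point. The ellipsoid method \cite{gls} therefore finds a solution in $\mathrm{poly}(H)$ real arithmetic operations.

\begin{theorem}(Progress of JCW)\label{thm:prog}
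Storing a correction increases $\Phi$ by at least $1/10$. Opening a run does not decrease $\Phi$.
\end{theorem}
\begin{proof}
The second statement follows from $G\ge0$. For the first, take the solution that gave the wrong answer, and any solution of the program with the new constraint added. We mark the latter with primes. A bar denotes the average of the two, and $\Delta X=(X'-X)/2$.

We construct a feasible point of the old program whose value is at least $1/15$ below the average of their values. This gives $\Phi\le(\Phi+\Phi')/2+1/60-1/15$, that is, $\Phi'\ge\Phi+1/10$.

\emph{The midpoint.} Let $\epsilon=\frac12\|W'^{1/2}-W^{1/2}\|_F$. For positive semidefinite $X,Y$ of unit trace, expand in their eigenbases and use
\[
a\ln(a/b)-a+b\ge(\sqrt a-\sqrt b)^2 .
\]
This yields $\tr X(\ln X-\ln Y)\ge\|X^{1/2}-Y^{1/2}\|_F^2$. Applying it to $(W,\bar W)$ and $(W',\bar W)$, and using the triangle inequality, we get
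\begin{equation}\label{eq:ent}
\tr(\bar W\ln\bar W)\le\frac{\tr(W\ln W)+\tr(W'\ln W')}2-\epsilon^2 .
\end{equation}

For each run, simultaneous diagonalization gives $\Sigma=PP^\top$ and $\Sigma'=P\Lambda^2P^\top$, where $\Lambda$ is diagonal with entries $\lambda_i>0$. Put
\[
\Sigma_1=P\Big(\frac{I+\Lambda}2\Big)^2P^\top .
\]
The \emph{midpoint} uses $\bar W$, and $(\bar\mu,\Sigma_1)$ in each run. It satisfies the old constraints by the triangle inequality. The first two terms of $G$ are at most their averages, by joint convexity applied to $\mu,\mu'$ and to the columns of $P,P\Lambda$. Moreover,
\begin{equation}\label{eq:det}
\ln\det\Sigma_1=\frac{\ln\det\Sigma+\ln\det\Sigma'}2+\sum_i\ln\frac{(1+\lambda_i)^2}{4\lambda_i},
\end{equation}
and all summands are nonnegative. So at the midpoint no term of the objective exceeds its average.

\emph{Case 1: $B^2\epsilon^2\ge10^{-7}$.} By \eqref{eq:ent}, the midpoint gains at least $1/10$ from the entropy term.

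Assume from now on that $B^2\epsilon^2<10^{-7}$, and consider the corrected run. Write $A(W)=FF^\top$ with
\[
F=\big[\,I\oplus2BI\oplus I,\;\;\sqrt\tau\,W^{1/2}\oplus0\oplus0\,\big].
\]
Write $\mu=Fh$ with $\|h\|^2=\mu^\top A^{-1}\mu$, and likewise $\mu'=F'h'$. Let $a=\|\bar h\|$, $b=\|\Delta h\|$ and $s=\sqrt\tau\epsilon$, so that $\|\Delta F\|\le s$. Then $a^2+b^2$ is the average of the two values of $\mu^\top A^{-1}\mu$, and is at most $1000n$ by Lemma~\ref{lem:cap}. Since $\tau n\le B^2$, both $sa$ and $sb$ are at most $1/100$.

Direct expansion gives
\[
\bar\mu=\bar F\bar h+\Delta F\Delta h,\qquad
\Delta\mu=\bar F\Delta h+\Delta F\bar h .
\]
Also $\bar A=A(\bar W)$ satisfies $\bar A\succeq\bar F\bar F^\top$ and $\bar A\succeq I$. Therefore
\begin{align}
\bar\mu^\top\bar A^{-1}\bar\mu&\le(a+sb)^2\le a^2+\tfrac b{50}+10^{-4},\label{eq:m1}\\
\Delta\mu^\top\bar A^{-1}\Delta\mu&\le(b+sa)^2\le b^2+\tfrac b{50}+10^{-4}.\label{eq:m2}
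\end{align}

\emph{Case 2: $b\ge1$.} By \eqref{eq:m1}, the midpoint gains at least $b^2-b/50-10^{-4}>1/15$.

\emph{Case 3: some $\lambda_i\le1/2$.} By \eqref{eq:det}, the midpoint gains at least $\ln(9/8)>1/15$.

\emph{Case 4: $b<1$ and all $\lambda_i>1/2$.} In the corrected run, replace $\Sigma_1$ by
\[
\Sigma_2=\Sigma_0+\Delta\mu\,\Delta\mu^\top,\qquad\Sigma_0=P\Lambda P^\top\preceq\Sigma_1 .
\]
This is feasible. Indeed, every previously stored vector $y$ has $\bar\mu\cdot y\ge0$ and
\begin{align*}
(\bar\mu\cdot y)^2&=(\mu\cdot y)(\mu'\cdot y)+(\Delta\mu\cdot y)^2\\
&\ge\|P^\top y\|\,\|\Lambda P^\top y\|+(\Delta\mu\cdot y)^2\ge y^\top\Sigma_2y .
\end{align*}
By \eqref{eq:m1}, \eqref{eq:m2} and $\Sigma_0\preceq\Sigma_1$, the first two terms of $G$ together exceed their average by at most $0.0402$.

The new vector $z$ satisfies $\mu\cdot z\le0$ and $\mu'\cdot z\ge\sqrt{z^\top\Sigma'z}$. As $\Sigma_0\preceq2\Sigma'$ in this case,
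\[
\Delta\mu^\top\Sigma_0^{-1}\Delta\mu\ge\frac{(\Delta\mu\cdot z)^2}{z^\top\Sigma_0z}\ge\frac18 .
\]
Hence $\ln\det\Sigma_2\ge\ln\det\Sigma_0+\ln(9/8)$, and $\ln\det\Sigma_0$ equals the average of $\ln\det\Sigma$ and $\ln\det\Sigma'$. The net gain is at least $\ln(9/8)-0.0402>1/15$.
\end{proof}

\section{Mistake Bound Analysis}
The first bound holds for arbitrary tasks, which may be created at any time.

\begin{theorem}(Mistake Bound of JCW in General Case)\label{thm:jcw}
Let $W^*\succeq0$ have unit trace. For each task $j$, let $u_j\in\R^D$, $\vartheta_j\in[-2B,2B]^{c_j}$ and $\beta_j\in[0,B]$ satisfy $u_ju_j^\top\preceq\beta_j^2W^*$. For a correction $(x,i,\sigma)$ of task $j$, put
\[
\xi=\max\{0,\,1-\sigma(u_j\cdot x-\vartheta_{j,i})\}.
\]
Then the number $M$ of corrections satisfies
\[
\frac M{20}\le10^6B^2\ln D+\sum_j(8n_j+1920\beta_j)+3\sum\xi^2 .
\]
\end{theorem}
\begin{proof}
Initially $\Phi\ge0$, so Theorem~\ref{thm:prog} gives $\Phi\ge M/10$ at the end. We bound $\Phi$ from above by taking $W=W^*$. The entropy term is at most $10^6B^2\ln D$.

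For a run of task $j$ with $n\ge\beta_j$, take $\Sigma=I$ and
\[
\mu=\sqrt3\,\Big(u_j,\;\vartheta_j,\;\sum_k\sigma_k\xi_ke_k\Big).
\]
Then $\mu\cdot z_k\ge\sqrt3$, so \eqref{eq:con} holds. We have $\|\vartheta_j\|^2/(4B^2)\le c_j\le n$ and
\[
u_j^\top(I+\tau W^*)^{-1}u_j\le\frac{\beta_j^2}\tau
=\max\Big(\frac{\beta_j^2}n,\frac{\beta_j^2n}{B^2}\Big)\le n .
\]
Thus $G\le8n+3\sum_k\xi_k^2$.

For a run with $n<\beta_j$, Lemma~\ref{lem:cap} provides $G\le2n+3m$. Since the scales double, these runs of task $j$ hold at most $640\beta_j$ corrections in total.

Every run of scale $n$, except the first of its task, follows a full run with $160n$ corrections. So all scales sum to at most $\sum_jn_j+M/160$. Adding up,
\[
\Phi\le10^6B^2\ln D+\sum_j(8n_j+1920\beta_j)+\frac M{20}+3\sum\xi^2 .
\]
Comparing this with $\Phi\ge M/10$ completes the proof.
\end{proof}

JCW needs neither $W^*$ nor the numbers $\beta_j$. For example, suppose that $N$ single-threshold tasks are separable with unit margin by vectors of norm at most $B_0$ in an unknown subspace of dimension $r$. Take $B=\sqrt rB_0$, and let $W^*$ be the projection onto the subspace divided by $r$. The bound is $O(rB_0^2\log D+N\sqrt rB_0)$, against $O(NB_0^2)$ for separate Perceptrons.

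We can now prove the main result.

\begin{theorem}(Mistake Bound of HORank in General Case)\label{thm:main}
For every sequence $(x^1,I^1),\dots,(x^T,I^T)$ and every ranking classifier with an admissible order and $\|w\|\le B$, HORank makes at most
\[
\big\lceil C_0(B+K)^2\ln(B+K)\big\rceil+1920\sum_{t=1}^T(l^t)^2
\]
mistakes. For instances in $\R^d$, a trial takes $d\cdot\mathrm{poly}(B+K)$ arithmetic operations.
\end{theorem}
\begin{proof}
Clipping the finite thresholds to $[-B-1,B+1]$ increases no $l^t$, so assume that this has been done. Consider one epoch, and let $L$ be the sum of $(l^t)^2$ over it. We apply Theorem~\ref{thm:jcw} with $W^*=ww^\top/\|w\|^2$, or any $W^*$ if $w=0$. By Lemma~\ref{lem:corr}, at each correction $I^t$ lies in the side named by $\sigma$.

\emph{Block tasks.} Take $w$ and the thresholds between consecutive atoms. Negate both if the atoms were listed in decreasing order. Since the thresholds are sorted, $\xi\le l^t$. Take $\beta_j=B$.

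\emph{Pair tasks.} An interval with ranks $a,\dots,b$ has \emph{slab} $[\theta_{a-1},\theta_b]$. Call it \emph{narrow} if its slab has length less than $1$, and \emph{wide} otherwise. If $I^t$ lies in a narrow interval, the two hinge terms in $l^t$ sum to more than $1$, so $l^t\ge1/2$.

If one side of a pair is narrow, take $u_j=0$ and $\beta_j=0$, with $\vartheta_j=\pm1$ chosen to favor the other side. Then $\xi=0$ on that side, and $\xi=2\le4l^t$ on the narrow one.

If both sides are wide, let $g\ge0$ be the length of the gap between their slabs, and let $\theta$ be its midpoint. With the appropriate sign, take
\[
(u_j,\vartheta_j)=\pm\frac{(w,\theta)}{1+g/2},\qquad\beta_j=\frac B{1+g/2}.
\]
The signed distance from $\theta$ to $w\cdot x^t$, in the direction of the correct side, is at least $1+g/2-l^t$. So $\xi\le l^t$.

\emph{Summation.} Charge each pair task to its younger block. By Lemma~\ref{lem:count}(ii), a block is charged at most $K$ tasks, and the older blocks in them are disjoint. Among the wide ones on a given side, the $k$-th nearest has $g\ge k-1$, and so $\beta_j\le2B/(k+1)$. Since there are at most $4K$ blocks,
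\[
\sum_jc_j\le8K^2,\qquad\sum_j\beta_j\le4KB\big(1+4\ln(K+1)\big).
\]
Also $\sum\xi^2\le16L$. Every mistake causes a correction or one of fewer than $3K$ insertions. By Theorem~\ref{thm:jcw}, the epoch therefore has at most
\[
C_1H^2\ln(HD)+960L
\]
mistakes, where $C_1$ is an absolute constant independent of $C_0$. Choose $C_0$ so large that the first term is at most $D/2$ for all $H\ge3$. Then every completed epoch satisfies $D\le1920L$, and the last epoch has at most $D$ mistakes. Summing over epochs gives the bound. The running time follows from Section~IV.
\end{proof}

\begin{corr}(Mistake Bound of HORank in Ideal Case)\label{cor:ideal}
Let $K\le B+1$ and $B\ge2$. If $l^t=0$ for all $t$, then HORank makes $O(B^2\log B)$ mistakes, whatever the dimension, the horizon and the widths of the intervals.
\end{corr}

\section{Comparison With Other Approaches}
We first show that Corollary~\ref{cor:ideal} is optimal up to its logarithm, and that it cannot be obtained from the Perceptron or PA bound through any choice of kernel. The second part uses an orthogonality argument of the kind familiar from margin complexity \cite{bes}.

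\begin{theorem}(Lower Bounds Under a Margin)\label{thm:lower}
Let $K$ be even with $2\le K\le B/4$, and let $q=\lfloor B^2/4\rfloor$. Consider exact labels in the ideal case.

(i) Every randomized learner makes at least $q/2$ expected mistakes on some sequence, even if it is given the order.

(ii) Let $\phi(x,y)$ be any feature map into the unit ball of a Hilbert space. Suppose that every ideal sequence, in any hidden order, admits a vector $v$ with $\|v\|\le\Gamma$ and $\langle v,\phi(x^t,y^t)-\phi(x^t,y)\rangle\ge1$ for all $t$ and $y\ne y^t$. Then $\Gamma^2\ge Kq/8$.
\end{theorem}
\begin{proof}
Let $N=K/2$ and $\Y=[N]\times\{\pm1\}$. Draw independent uniform signs $s_1,\dots,s_N$ and $\sigma_1,\dots,\sigma_q$. Give the instance $x_{ji}=(e_i,j/N)/\sqrt2$ the label $(j,s_j\sigma_i)$.

The vector $w=\sqrt2\,(\sigma,4N)$ has $\|w\|^2=2q+8K^2\le B^2$, and $w\cdot x_{ji}=4j+\sigma_i$. With thresholds $4,6,\dots,4N$ and the order determined by $s$, all losses vanish.

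The labels of $x_{11},\dots,x_{1q}$ are independent and unbiased even given $s$. This proves (i).

For (ii), let $\psi_{ji}=\phi(x_{ji},(j,1))-\phi(x_{ji},(j,-1))$. The random variables $s_j\sigma_i$ are orthonormal, so
\[
Nq\le\E\Big\langle v,\sum_{j,i}s_j\sigma_i\psi_{ji}\Big\rangle\le2\Gamma\sqrt{Nq}.\qedhere
\]
\end{proof}

When the margin is very small, bounds in terms of the dimension $d$ are preferable. With a known order, cutting-plane methods \cite{tke} make $O((d+K)\log(BdK))$ mistakes in polynomial time. The next theorem indicates that this does not extend to a hidden order.

\begin{theorem}(Dimension in Place of Margin)\label{thm:lowdeg}
Fix $0<\eta<1/3$. Let $K=2d$ and $T=d\lfloor d^{1/3-\eta}\rfloor$. There are distributions $\mathbb P$ and $\mathbb Q$ on sequences of $T$ exactly labeled examples in $\R^{d+1}$ with the following properties as $d\to\infty$.

(i) Under $\mathbb P$, with probability $1-o(1)$, the sequence is ideal after rescaling, with $B=O(d^5)$.

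(ii) Under $\mathbb Q$, every learner makes at least $T/3$ mistakes with probability $1-o(1)$.

(iii) Let $f$ be a polynomial of degree at most $d^{\eta/2}$ in the instances, with coefficients depending arbitrarily on the labels. Then $|\E_{\mathbb P}f-\E_{\mathbb Q}f|\le o(1)\sqrt{\mathrm{Var}_{\mathbb Q}f}$.
\end{theorem}

The proof is in the Appendix. For these parameters, $O(d\log d)$ mistakes suffice with a known order. An efficient learner making $o(d^{4/3-\eta})$ mistakes with a hidden order would distinguish $\mathbb P$ from $\mathbb Q$, which low-degree polynomials fail to do. This is a standard form of evidence for computational hardness \cite{kwb}. It is not a lower bound against all efficient algorithms.

\section{Conclusions}
Under a margin, knowing the order of the labels saves at most a logarithmic factor in worst-case mistakes. This holds for polynomial-time learners and for arbitrary interval labels. The logarithm remains open, as does the best efficient bound in terms of the dimension. Our bounds count mistakes. They control the absolute error in the hidden order only with an extra factor $K$, and we do not know whether this factor can be removed efficiently. We have not optimized the constants or run experiments, and an algorithm with cheaper updates would be desirable.

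\appendices
\section{Proof of Theorem~\ref{thm:lowdeg}}
The construction is a block version of the planted sparse vector problem, whose low-degree analysis appears in \cite{mw}.

Let $m=\lfloor d^{1/3-\eta}\rfloor$. For $j\in[d]$ and $i\in[m]$, take a vector $g_{ji}\in\R^d$ and an independent uniform sign $y_{ji}$. The instance is $(y_{ji}g_{ji},3dj)$ and its label is $(j,y_{ji})$. Under $\mathbb Q$ the $g_{ji}$ are independent standard Gaussians. The signs are then independent of the instances, and Azuma's inequality gives (ii).

Under $\mathbb P$, draw a uniform unit vector $w$. Independently for each $j$, draw a uniform sign $s_j$ and a uniform $k_j\in[m]$, and put
\[
a_j=s_j\sqrt m\,\frac{e_{k_j}+d^{-2}\mathbf 1}{\|e_{k_j}+d^{-2}\mathbf 1\|}\in\R^m .
\]
Given these, the $g_{ji}$ are independent. Each is standard Gaussian orthogonally to $w$, and has an independent component $w\cdot g_{ji}\sim N(\rho a_{ji},1-\rho^2)$, where $\rho=\sqrt{1-d^{-8}}$.

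With probability $1-o(1)$, all $j,i$ satisfy $s_jw\cdot g_{ji}\ge d^{-3}$ and $\|g_{ji}\|\le d$. The vector $d^3(w,1)$ then has unit margin, with thresholds at the multiples of $3d^4/2$ from $3d^4$ to $3d^5$. The instances have norm $O(d^2)$, which proves (i).

Let $h_\alpha$ be the orthonormal Hermite polynomials on $\R^m$, and define
\[
\Psi(r)=\sum_\alpha\big(\E h_\alpha(a_1)\big)^2r^{|\alpha|},\qquad
\Psi(r)^d=\sum_k\psi_kr^k .
\]
The likelihood ratio depends only on the $g_{ji}$. Given $w$, it equals
\[
\prod_j\sum_\alpha\rho^{|\alpha|}\,\E[h_\alpha(a_1)]\;h_\alpha\big((w\cdot g_{ji})_{i\in[m]}\big).
\]
For a standard Gaussian $g$, the expectation $\E\,h_k(w\cdot g)h_l(w'\cdot g)$ is $(w\cdot w')^k$ if $k=l$, and zero otherwise. So the degree-$k$ part of the likelihood ratio has squared norm $\rho^{2k}\psi_k\E(w\cdot w')^k$, where $w'$ is an independent copy of $w$. By Cauchy--Schwarz, it suffices to show that these norms sum to $o(1)$ over $1\le k\le d^{\eta/2}$.

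Two independent copies of $a_1$ have inner product $\pm m$ with probability $1/m$, and $\pm\kappa m$ otherwise. Here $0\le\kappa\le3d^{-2}$ and the sign is uniform. With $t=mr/(1-r^2)$, Mehler's formula gives
\[
\Psi(r)=\frac{e^{-mr^2/(1-r^2)}}{(1-r^2)^{m/2}}
\Big[\frac{\cosh t}m+\Big(1-\frac1m\Big)\cosh\kappa t\Big].
\]
Take $r=d^{(\eta-1)/2}$, so that $t\to0$. Then
\begin{align*}
\ln\Psi(r)&\le-\frac{mr^2}{2(1-r^2)}+\frac{\cosh t-1}m+\cosh\kappa t-1\\
&=O(m^3r^4+\kappa^2)=O(d^{-1-\eta}),
\end{align*}
because the terms of order $mr^2$ cancel. Hence $\Psi(r)^d\le2$ for large $d$. The $\psi_k$ are nonnegative, so $\psi_k\le2r^{-k}$. Since $\E(w\cdot w')^k\le(k/d)^{k/2}$, the required sum is at most
\[
2\sum_{k\ge1}\Big(\frac{d^{\eta/2}}{dr^2}\Big)^{k/2}=2\sum_{k\ge1}d^{-\eta k/4}=o(1).
\]
This proves (iii).\hfill$\square$

\end{document}
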